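\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\logit}{\operatorname{logit}}

\title{A $\log^*$ Law for the Speed-up of Mini-batch MCMC-SAEM\\
in the Dense Symmetric Two-Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mini-batch sampling has been observed to accelerate the first epochs of the
MCMC-SAEM algorithm. We determine the size of this gain in the directed
stochastic block model with two equal blocks and fixed, symmetric edge
probabilities, when all parameters are estimated and the algorithm starts from
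uniformly random labels. With $n$ nodes, unit step sizes and any mini-batch
proportion $\alpha\in[1/n,1]$, a fixed accuracy strictly between one half and one
is reached after $\alpha\log^*n+O_P(1)$ epochs, where $\log^*$ is the iterated
logarithm. No other deterministic step sizes improve the leading term. The best
speed-up over the batch algorithm is therefore unbounded, but only of order
$\log^*n$. A second lower bound, valid for all proportions and all deterministic
step sizes, is the inverse of the signal-to-noise ratio of a single edge, up to a
constant. For unit step sizes we also show that mini-batches slow down exact
recovery, and we obtain the limit distribution of the running time when
$\alpha\to0$.
\end{abstract}

\section{Introduction}

When a dataset is large, it is tempting to update the parameter of an EM-type
algorithm before all latent variables have been refreshed \citep{NH}. \citet{KMR}
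applied this idea to the MCMC-SAEM algorithm \citep{DLM,KL}, by simulating a
random proportion $\alpha$ of the latent components in each iteration. They proved
convergence as the number of iterations grows. The main benefit they report is of
a different nature: in experiments, notably in the stochastic block model, a small
$\alpha$ gives good estimates after fewer epochs. They leave open how the number
of iterations needed depends on $\alpha$ and on the sample size. Complexity bounds
for incremental EM algorithms \citep{KWML,FMW} do not settle this question, as
they concern the time to approach some stationary point, which may carry no
information on the blocks.

For block models with unknown parameters, guarantees for likelihood-based
iterations usually require an informative start. This is so for mean-field and
Gibbs iterations \citep{ZZ}, for a collapsed Metropolis sampler \citep{ZG} and for
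variational EM \citep{LWY}. The work closest to ours is that of \citet{SWM}. In
the undirected model with two equal blocks, they show that batch mean-field
iterations with estimated parameters go from a random start to an uninformative
fixed point. Success from a random start is known for local dynamics whose
objective function is fixed in advance \citep{JS,CI,LMRRW}. The idea that local
moves amplify a chance imbalance of order $\sqrt n$ goes back to \citet{JS} and
\citet{CK}, and we use it too. In MCMC-SAEM, however, the rate of amplification is
itself estimated from the current labels. We know of no earlier running-time
result for this situation.

In this article we consider two equal blocks, fixed edge probabilities
$\rho\pm\Delta$, and a start from uniformly random labels. We first prove two
lower bounds on the number of epochs, valid for all $\alpha\in[1/n,1]$ and all
deterministic step sizes (Theorem~\ref{thm:lower}). One is
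$\alpha\log^*n-O_P(1)$. The other is of order $\rho(1-\rho)/\Delta^2$ and does not
depend on $\alpha$. We then show that unit step sizes attain the first bound for
every $\alpha$, for any fixed accuracy short of exact recovery
(Theorem~\ref{thm:upper}). When $\alpha\log^*n\to0$, they attain the order of the
second (Theorem~\ref{thm:limit}). In particular, the simulation noise frees the
algorithm from the uninformative fixed point. The gain from mini-batch sampling
tends to $1/\alpha$ for fixed $\alpha$ and never exceeds the order $\log^*n$. For
exact recovery it turns into a loss (Corollary~\ref{cor}).

The iterated logarithm has a simple origin. Suppose that correct labels outnumber
wrong ones by $m\sqrt n$. The maximization step then estimates a contrast of order
$m^2/n$. With this contrast, each accepted move makes the following ones more
reliable, and one simulation step multiplies $m$ by about $\exp(c\alpha m^2)$.
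Successive iterations thus build a tower of exponentials. Each floor of the tower
costs one maximization step, almost regardless of $\alpha$.

\section{Block model and algorithm}

This section fixes the model, recalls the algorithm and defines its running time.

\subsection{Model and assumptions}

We observe a directed graph $(y_{ij})_{i\ne j}$ on an even number $n$ of nodes,
whose true labels form the vector $x\in\{-1,1\}^n$. All limits are taken as
$n\to\infty$.
\begin{description}
\item[(M1)] The true labels satisfy $\sum_ix_i=0$ and
$\max_j|\sum_{i\le j}x_i|=o(n)$.
\item[(M2)] The $y_{ij}$ are independent Bernoulli variables with means
$\rho+\Delta x_ix_j$, where $\rho$ and $\Delta$ are fixed and
$0<\Delta<\min(\rho,1-\rho)$.
\end{description}
Assumption (M1) covers a uniformly random bisection, by conditioning. The case
$\Delta<0$ reduces to (M2) by complementing the graph. We set
\[
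v=\rho(1-\rho),\qquad \kappa=\Delta^2/v\in(0,1),\qquad \beta=1-\kappa,\qquad
\lambda=2\Delta/v .
\]
The fitted model is the general one with two blocks. Its parameter is
$\theta=(p_q,\nu_{ql})_{q,l=\pm1}$ and its complete likelihood is
\[
f(z;\theta)=\prod_ip_{z_i}\prod_{i\ne j}
\nu_{z_iz_j}^{\,y_{ij}}(1-\nu_{z_iz_j})^{1-y_{ij}} .
\]
The sufficient statistic $S(z)$ consists of the block sizes and the numbers of
edges and non-edges for each ordered pair of blocks.

\subsection{Mini-batch MCMC-SAEM algorithm}

We study the algorithm of \citet[Sections 2.3 and 4.3]{KMR}, with their kernel
$\Pi_\alpha$. Iteration $k\ge1$ has three parts.

\paragraph{Simulation step.}
The nodes $1,\dots,n$ are visited in turn, and each is selected independently with
probability $\alpha$. For a selected node, a uniform label is proposed and is
accepted or rejected by the Metropolis rule for $f(\cdot\,;\theta_{k-1})$. This
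turns $z_{k-1}$ into $z_k$.

\paragraph{Stochastic approximation step.}
Set $s_k=(1-\gamma_k)s_{k-1}+\gamma_kS(z_k)$.

\paragraph{Maximization step.}
Let $\theta_k$ consist of the block frequencies and edge frequencies computed from
$s_k$. If one of them is undefined or equals $0$ or $1$, we agree that the next
iteration accepts all proposals. This convention does not affect the results.

\paragraph{Initialization.}
The vector $z_0$ is uniform on $\{-1,1\}^n$ and independent of the graph. We take
$s_0=S(z_0)$ and compute $\theta_0$ from $s_0$.

\medskip
The tuning constants may depend on $n$. We use the following conditions.
\begin{description}
\item[(A1)] The proportion $\alpha\in[1/n,1]$ and the step sizes
$\gamma_k\in[0,1]$ are deterministic.
\item[(A2)] In addition, $\gamma_k=1$ for all $k$.
\end{description}
Conditions (M1), (M2) and (A1) are in force throughout. Condition (A2) describes
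the usual burn-in period of SAEM, before the step sizes begin to decrease.

\subsection{Recovery time}

The visit to node $i$ in iteration $k$ is called \emph{step} $u=(k-1)n+i$. It
takes place at time $t=\alpha u/n$, so that time is counted in epochs. With
incremental updates of $S$, an epoch costs of order $n^2$ operations for every
$\alpha\ge1/n$. For $0<r\le1$, let
\[
T_n(r)=\text{first time at which the current labels satisfy }|x^\top z|\ge rn .
\]
At this time a fraction $(1+r)/2$ of the labels is correct, up to a global switch.
Thus $T_n(1)$ is the time of exact recovery. Finally, $\log^*n$ is the number of
natural logarithms needed to bring $n$ to a value at most $1$.

\section{Lower bounds on the number of epochs}

In this section we rewrite the algorithm in terms of a few statistics, establish
three auxiliary results, and derive the lower bounds. The letters $c$ and $C$
denote positive constants that depend only on $(\rho,\Delta)$ and may change from
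line to line. The letter $C_0$ denotes absolute constants. We always take $n$
large enough.

\subsection{Equivalent description}

Let $Y_{ij}=y_{ij}-\rho$ for $i\ne j$ and $Y_{ii}=0$. Then
$Y=\Delta(xx^\top-I)+W$, where $W$ has a zero diagonal and independent centered
entries with
\begin{equation}\label{eq:var}
\operatorname{Var}W_{ij}=\beta v+\Delta(1-2\rho)x_ix_j .
\end{equation}
Let $G$ be the strictly lower triangular part of $W+W^\top$. Put
$y_0=\1^\top Y\1/n$ and
\[
a_i=(a_i^{(0)},a_i^{(1)},a_i^{(2)})
=\big(1,\ (Y\1)_i/\sqrt n,\ (Y^\top\1)_i/\sqrt n\big).
\]
To a labeling $z$ we attach the statistics
\[
m=\frac{x^\top z}{\sqrt n},\qquad b=\frac1{\sqrt n}\sum_ia_iz_i,\qquad
H=\frac{z^\top Wz}n,\qquad K=\frac{z^\top Yz}n=\Delta(m^2-1)+H .
\]
A subscript $k$ refers to $z_k$. A hat denotes stochastic approximation, as in
$\hat K_0=K_0$ and $\hat K_k=(1-\gamma_k)\hat K_{k-1}+\gamma_kK_k$. The function
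$m(t)$ is updated after every step, whereas $b(t)$, $H(t)$ and $\hat K(t)$ refer
to the last completed iteration. If $n_{ql}$ is the number of pairs $i\neq j$ with
labels $(q,l)$, the maximization step reads
\begin{equation}\label{eq:Mstep}
p_q=\frac12+\frac{q\hat b^{(0)}}{2\sqrt n},\qquad
\nu_{ql}=\rho+\frac{n\,(y_0+q\hat b^{(1)}+l\hat b^{(2)}+ql\hat K)}{4\hat n_{ql}},
\end{equation}
and $4n_{ql}/n^2=1+O(|b^{(0)}|/\sqrt n+1/n)$.

In a formula attached to a step $u$, the letter $i$ is the visited node, and $z$
and $m$ are the values just before the step. Let $h_u$ be the coefficient of $z_i$
in the multilinear polynomial $\log f(z;\theta_{k-1})$, and let
\[
\phi_u=z_i\big(1-e^{-2(z_ih_u)_+}\big),\qquad\text{so that }
|\phi_u|\le\min(1,2|h_u|).
\]
At step $u$ the label flips with probability $\alpha(1-|\phi_u|)/2$, and a
proposal is rejected with probability $\alpha|\phi_u|/2$. Hence
\begin{equation}\label{eq:step}
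z_{k,i}=(1-\alpha)z_{k-1,i}+\alpha\phi_u+e_u ,
\end{equation}
where the $e_u$ are martingale differences for the filtration generated by the
graph and the past. Their conditional variances are at most
$\varpi=\alpha(2-\alpha)$ and equal $\varpi+O(\alpha|\phi_u|)$.

Write $u\preceq t$ for the steps performed up to time $t$. Summing
\eqref{eq:step} gives
\begin{equation}\label{eq:m}
m(t)=E(t)+\Phi(t)-\Psi(t),
\end{equation}
where
\[
E(t)=m_0+\frac1{\sqrt n}\sum_{u\preceq t}x_ie_u,\qquad
\Phi(t)=\frac\alpha{\sqrt n}\sum_{u\preceq t}x_i\phi_u,\qquad
\Psi(t)=\frac\alpha{\sqrt n}\sum_{u\preceq t}x_iz_i .
\]
For $t<0$ set $m(t)=E(t)=n^{-1/2}\sum_{i\le n(1+t/\alpha)}x_iz_{0,i}$, which
vanishes for $t\le-\alpha$. Let $\bar m(t)=\sup_{s\le t}|m(s)|$. Cutting the sum
that defines $\Psi$ into groups of $n$ consecutive steps, we obtain
\begin{equation}\label{eq:Psi}
\Psi(t)=\alpha\sum_{l\ge1}m(t-l\alpha),\qquad
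|\Psi(t)|\le\int_{-\alpha}^t\bar m(s)\,ds .
\end{equation}
Equations \eqref{eq:m} and \eqref{eq:Psi} are solved by
\begin{equation}\label{eq:inv}
m=\mathcal L(E+\Phi),\qquad
\mathcal LF(t)=F(t)-\alpha\sum_{l\ge1}(1-\alpha)^{l-1}F(t-l\alpha).
\end{equation}

Next, put $g_u^-=(Gz)_i/\sqrt n$, $g_u^+=(G^\top z)_i/\sqrt n$ and
\[
g_u=g_u^-+g_u^+,\qquad \tilde g_u=g_u^-+(1-\alpha)g_u^+,\qquad
\Gamma_u=|a_i|+|g_u^-|+|g_u^+|\ge1 .
\]
Let $\mathcal U_k$ be the set of steps of iteration $k$. As $G$ is triangular, the
vectors $(g_u^-)$ and $(g_u^+)$ indexed by $\mathcal U_k$ are $Gz_k/\sqrt n$ and
$G^\top z_{k-1}/\sqrt n$. Since $H=z^\top Gz/n$, expanding the scalar product of
$(\tilde g_u)$ with $z_k-(1-\alpha)z_{k-1}$ yields the second of the recursions
\begin{equation}\label{eq:bH}
b_k=(1-\alpha)b_{k-1}+\frac\alpha{\sqrt n}\sum_{\mathcal U_k}a_i\phi_u+\xi_k',
\qquad
H_k=(1-\varpi)H_{k-1}+\frac\alpha{\sqrt n}\sum_{\mathcal U_k}\tilde g_u\phi_u+\xi_k .
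\end{equation}
Here $\xi_k'=n^{-1/2}\sum_{\mathcal U_k}a_ie_u$ and
$\xi_k=n^{-1/2}\sum_{\mathcal U_k}\tilde g_ue_u$. Finally, $N(t)$ is the number of
rejections up to time $t$, and $V(t)=\alpha n^{-1/2}\sum_{u\preceq t}|\phi_u|$.

\subsection{Auxiliary results}

The labels depend on the graph. To control this dependence we use the \emph{free
chain} $\zeta$, which starts from $z_0$, receives the same selections and
proposals as the algorithm, and accepts them all. It is independent of the graph
and uniformly distributed at all times. At time $t$ it differs from $z$ in at most
$N(t)$ coordinates.

\begin{lemma}\label{lem:good}
For $A\ge1$ there is an event $\Omega_A$, of probability at least $1-C/A^2-o(1)$,
on which the following holds during the first $n^3$ iterations.
\begin{enumerate}
\item[(i)] $\|W\|+\|G\|\le C\sqrt n$, and $\sum_{\mathcal U_k}\Gamma_u^2\le Cn$
for all $k$. Moreover, $\Gamma_u\le C(\log n+\|z\pm x\|_1/\sqrt n)$ for both
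signs.
\item[(ii)] $|y_0|$, $|b_0|$, $|H_0|$ and $\bar m(0)$ are at most $A$. At any time
$t\geq0$, the martingales $E$, $\sum\xi_k$, $\sum\xi_k'$ and $N/\sqrt n-V/2$ are
at most $A(1+t)$ in norm.
\item[(iii)] If at most $N$ rejections precede step $u\in\mathcal U_k$, then
$\Gamma_u\le C(\log n+N/\sqrt n)$. Furthermore, for all intervals $I$ and all
$L>0$,
\[
\Big|\sum_{j\in I}z_j\Big|\le n^{2/3}+2N,\qquad
\sum_{u'\in\mathcal U_k,\ u'\le u}\Gamma_{u'}^2\1\{\Gamma_{u'}>L\}
\le C\Big(\frac n{L^2}+N\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
An $n\times n$ matrix with independent, centered and uniformly bounded entries has
operator norm $O(\sqrt n)$ with probability tending to one
\citep[Theorem 4.4.5]{Ver}. Since $Y\1=W\1-\Delta\1$, and likewise for $Y^\top$,
the bound on $\sum\Gamma_u^2$ follows. By Hoeffding's inequality, all coordinates
of $W\1$, $W^\top\1$, $Gx$ and $G^\top x$ are at most $\sqrt n\log n$ in absolute
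value, with probability tending to one. This gives (i) on an event that depends on
the graph only.

On that event, the brackets of the martingales in (ii) are at most $C(1+t)$. The
initial values have bounded second moments. Doob's inequality on the intervals
$[0,2^j]$, summed over $j$, proves (ii).

Let $\Gamma_u^\circ$ be the value of $\Gamma_u$ for the free chain. Given $\zeta$,
each of the vectors $W\1$, $W^\top\1$, $G\zeta_k$ and $G^\top\zeta_{k-1}$, divided
by $\sqrt n$, has independent and uniformly sub-Gaussian coordinates. We apply the
inequalities of Hoeffding and Rosenthal and a union bound. With probability
tending to one, throughout $n^3$ iterations, we get $\Gamma_u^\circ\le C\log n$
and $\sum_{\mathcal U_k}(\Gamma_u^\circ)^4\le Cn$, and all interval sums of
$\zeta$ are at most $n^{2/3}$. Put $\Gamma'=|\Gamma-\Gamma^\circ|$. Then
$\Gamma'_u\le CN/\sqrt n$, and the bound on $\|G\|$ gives
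$\sum(\Gamma'_{u'})^2\le CN$ over the steps considered in (iii). It remains to use
$\Gamma^2\1\{\Gamma>L\}\le16(\Gamma^\circ)^4/L^2+4(\Gamma')^2$.
\end{proof}

All times considered below are $O(\log n)$, so they fall within the first $n^3$
iterations. In \eqref{eq:bH}, we sum the martingale terms by parts and bound the
drift terms by the Cauchy--Schwarz inequality. On $\Omega_A$ this gives, for
$k_0\le k$,
\begin{equation}\label{eq:crude}
|b_k|+|H_k|\le|b_{k_0}|+|H_{k_0}|+CA(1+\alpha k)
+C\alpha\sum_{k_0<l\le k}\Big(\sum_{\mathcal U_l}\phi_u^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:field}
There is $c_0>0$ such that, when Lemma~\ref{lem:good}(i) holds, the following is
true at each step $u$ of iteration $k+1$.
\begin{enumerate}
\item[(i)] If $X\in[1,n^{1/4}]$ bounds $|y_0|$, $|b_l|$ and $|K_l|$ for all
$l\le k$, then
\[
\sqrt n\,h_u=\lambda\hat K_kx_im+\hat b_k^{(0)}
+\frac{\hat b_k^{(1)}a_i^{(1)}+\hat b_k^{(2)}a_i^{(2)}+\hat K_kg_u}{v}
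+O\Big(\frac{X^2(|m|+\Gamma_u)}{\sqrt n}\Big).
\]
\item[(ii)] Assume (A2), $m>0$ and
\begin{equation}\label{eq:hyp}
1+|y_0|+|b_k|\le c_0K_k,\qquad K_k\le20m^2,\qquad
|\1^\top z_k|\le c_0n,\qquad|\1^\top z|\le c_0n .
\end{equation}
Then $|h_u|\le CK_k(m+\Gamma_u)/\sqrt n$. If moreover $\Gamma_u\le cm$, then
$x_ih_u\ge cK_km/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi(\nu)=\rho\log\nu+(1-\rho)\log(1-\nu)$, and note that $\chi'(\rho)=0$.
The pair $(i,j)$ contributes $Y_{ij}\logit\nu_{z_iz_j}+\chi(\nu_{z_iz_j})$ to
$\log f$. Expand $\logit\nu_{ql}=L_0+L_1q+L_2l+L_3ql$, and expand
$\chi(\nu_{ql})$ in the same way with coefficients $\chi_0,\dots,\chi_3$. Then
\begin{align*}
h_u={}&\sqrt n\,\big[L_3(2\Delta x_im+g_u)+L_1a_i^{(1)}+L_2a_i^{(2)}\big]
-2\Delta L_3z_i\\
&+\tfrac12\log(p_1/p_{-1})+(n-1)(\chi_1+\chi_2)+2\chi_3\sum_{j\ne i}z_j .
\end{align*}
In case (i), Equation \eqref{eq:Mstep} gives
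$(L_1,L_2,L_3)=(\hat b_k^{(1)},\hat b_k^{(2)},\hat K_k)/(vn)+O(X^2n^{-3/2})$ and
$\chi_1,\chi_2,\chi_3=O(X^2/n^2)$. The claim follows by substitution.

In case (ii), the implied constants below do not depend on $c_0$. Put
$D=1+|y_0|+|b_k|\le C\sqrt n$ and $s=K_k/n\le\Delta+o(1)$. By \eqref{eq:Mstep},
\[
\nu_{ql}=\rho+qls+O(\delta),\qquad \delta=D/n+c_0s\le2c_0s .
\]
For small $c_0$, these values lie in a fixed compact subset of $(0,1)$. Hence
$cs\le L_3\le Cs$, $L_1,L_2=O(s)$ and $\chi_3=O(s^2)$. Also
$\chi_1,\chi_2=O(\delta s)$, because $\chi(\rho+qls)$ depends on $ql$ only.
Therefore
\[
\sqrt n\,h_u=2\Delta nL_3\,x_im+O\big(K_k\Gamma_u+c_0K_k^2/\sqrt n\big).
\]
Since $K_k/\sqrt n\le20m$, both claims hold for small $c_0$.
\end{proof}

The next lemma describes the algorithm while its statistics are bounded. Let
$\sigma_R$ be the first time $t\ge0$ at which one of $|y_0|$, $\bar m(t)$,
$|b(t)|$ and $|K(t)|$ exceeds $R$. When only times up to $\sigma_R$ matter, we let
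the algorithm accept every proposal afterwards.

\begin{lemma}\label{lem:avg}
Fix $R$ and $\tau$. Up to time $\sigma_R\wedge\tau$, we have $N=O_P(\sqrt n)$ and
\begin{equation}\label{eq:avg}
\begin{gathered}
\Phi(t)\simeq\lambda\int_0^t\hat K(s)m(s)\,ds,\qquad
H_k\simeq(1-\varpi)H_{k-1}+\varpi\beta\hat K_{k-1}+\xi_k,\\
b_k\simeq(1-\alpha)b_{k-1}+\alpha\operatorname{diag}(1,\beta,\beta)\hat b_{k-1}+\xi_k' .
\end{gathered}
\end{equation}
Here $\simeq$ means that the maximal errors made within the individual iterations
add up to $o_P(1)$. In the same sense, the bracket of $E-m_0$ is $(2-\alpha)t$,
those of $\sum\xi_k$ and $\sum\xi_k'$ grow per iteration by
$\beta v(1-(1-\alpha)^4)$ and $\varpi\operatorname{diag}(1,\beta v,\beta v)$, and
the cross brackets vanish.
\end{lemma}

\begin{proof}
We work on $\Omega_A$, and constants may depend on $R$, $\tau$ and $A$.

\paragraph{First step.}
We pass to the free chain. Lemma~\ref{lem:field}(i) gives
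$|\phi_u|\le C\Gamma_u/\sqrt n$. Hence $V\le C$, $N\le C\sqrt n$ and
$\Gamma_u\le C\log n$. If $F_u$ is the main term in Lemma~\ref{lem:field}(i), then
\[
\sqrt n\,\phi_u=F_u+z_i|F_u|+O(n^{-1/2}\log^2n).
\]
Each drift is thus a sum $\frac\alpha n\sum\psi_u(F_u+z_i|F_u|)$, where $\psi_u$
is $x_i$, $a_i$ or $\tilde g_u$. Each bracket is a sum
$\frac\varpi n\sum\psi_u\psi_u'$ with two such factors. Replacing $z$ by $\zeta$
changes at most $N$ of the signs $z_i$ in an iteration, and changes the vectors
$(g_u^\pm)$ by $C\sqrt N$ in Euclidean norm. All these errors are $o(\alpha)$ per
iteration.

The term $F_u$ also contains the current value of $m$. Divide each iteration into
$Q$ blocks of nearly equal length, and freeze $m$ on each block. Over $n/Q$
consecutive steps, $\Phi$ varies by at most $CQ^{-1/2}$. The martingale $E$ has
jumps $O(n^{-1/2})$, with conditional variances at most $2\alpha/n$, or $1/n$ for
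the $n$ initial labels. So its largest oscillation over $n/Q$ consecutive steps
tends to zero in probability, as $n\to\infty$ and then $Q\to\infty$. By
\eqref{eq:inv} the same holds for $m$, and the freezing error is negligible.

\paragraph{Second step.}
We compute the averages for one iteration of the free chain. Consider the vector
$(\zeta_{k-1,i},a_i^{(1)},a_i^{(2)},g_u^-,g_u^+)$, where $i/n\to s$. The partial
sums of $x_j$, $\zeta_j$ and $x_j\zeta_j$ are $o_P(n)$. By \eqref{eq:var} and
Lindeberg's theorem, applied conditionally on $\zeta$, the vector converges in
law. Its limit has independent coordinates: a uniform sign, and centered normal
variables with variances
\[
\beta v,\qquad\beta v,\qquad2s\beta v,\qquad2(1-s)\beta v .
\]
The vectors of two distinct nodes share only two entries of $W$, and the same
argument shows that they are asymptotically independent. All moments are bounded.
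So in the above averages, each summand may be replaced by its limiting
expectation, with an error tending to zero in $L^2$.

The summands are Lipschitz in the coefficients $(\hat b,\hat K,m)$, with constant
$C(\Gamma_u^\circ)^2$. By a finite net argument, the expected supremum of the
error, over bounded coefficients and over intervals of nodes, also tends to zero.
This expectation is the same for all iterations. There are at most
$1+\tau/\alpha$ of them, each with weight $\alpha$, so the total error is
$o_P(1)$.

In the limit, the term containing the uniform sign has mean zero. By (M1), the
means of $x_iF_u$ and $a_iF_u$ average over any interval to $\lambda\hat Km$ and
$\operatorname{diag}(1,\beta,\beta)\hat b$. The mean of $\tilde g_uF_u$ averages
over an iteration to
\[
\beta\hat K\int_0^1\big(2s+2(1-\alpha)(1-s)\big)\,ds=(2-\alpha)\beta\hat K .
\]
The brackets are computed in the same way, using
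$\varpi(1+(1-\alpha)^2)=1-(1-\alpha)^4$.
\end{proof}

\subsection{Bounds for arbitrary step sizes}

\begin{theorem}\label{thm:lower}
Assume (M1), (M2) and (A1), and fix $r\in(0,1]$.
\begin{enumerate}
\item[(a)] We have
$\displaystyle\lim_{j\to\infty}\limsup_{n\to\infty}
\pr\big(T_n(r)\le\alpha(\log^*n-j)\big)=0$.
\item[(b)] There is an absolute constant $C_0$ such that, for every $\tau>0$,
\[
\limsup_{n\to\infty}\pr\big(T_n(r)\le\tau\big)
\le C_0\,\frac{\Delta^2}{\rho(1-\rho)}\,(1+\tau).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first step proves (a), and the other two prove (b).

\paragraph{First step.}
On $\Omega_A$, let
$X_k=A(1+\alpha k)+\bar m(\alpha k)+\max_{l\le k}(|b_l|+|K_l|)$, and suppose that
$X_k\le n^{1/4}$. During iteration $k+1$, Lemma~\ref{lem:field}(i) gives
$|\phi_u|\le CX_k(|m|+\Gamma_u)/\sqrt n$. We also have $|E|\le2X_k$, and
$|\Psi|\le X_k^2$ by the identity in \eqref{eq:Psi}. So \eqref{eq:m} bounds $|m|$
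by $CX_k^2+CX_kn^{-1}\sum|m|$, where the sum runs over the earlier steps of the
iteration. Gronwall's lemma yields $\bar m(\alpha(k+1))\le e^{CX_k}$. With
\eqref{eq:crude} we conclude that
\[
X_{k+1}\le e^{CX_k}.
\]
Taking $C\ge1$, this implies $2CX_{k+1}\le\exp(2CX_k)$. Hence, on $\Omega_A$,
\begin{equation}\label{eq:tower}
\bar m(\alpha k')\le\log n\qquad\text{for }\
k\le k'\le k+\log^*n-\log^*(2CX_k)-2 .
\end{equation}
Since $X_0\le CA^2$ and $A$ is arbitrary, (a) follows.

\paragraph{Second step.}
Let $\sigma$ be the first time at which $\lambda|\hat K|>1/2$, that is,
$|\hat K|>v/(4\Delta)$. Put $\sigma'=\sigma\wedge\sigma_R\wedge\tau$. We first
bound $m$ up to $\sigma'$. Let $w(t)=(1-\alpha)^{\lfloor t/\alpha\rfloor}$, which
is a probability density on $[0,\infty)$, and let $Z=\mathcal LE$. By
\eqref{eq:inv} and Lemma~\ref{lem:avg}, uniformly on $[0,\sigma']$,
\[
m(t)=Z(t)+\lambda\int_0^tw(t-s)\hat K(s)m(s)\,ds+o_P(1).
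\]
A node visited $k$ times contributes at most
$n^{-1}\big[(1-\alpha)^{2k}+\varpi\sum_{l<k}(1-\alpha)^{2l}\big]=1/n$ to
$\E Z(t)^2$. So $\E Z(t)^2\le1$. Iterating the integral equation gives
$|m|\le\tilde Z+o_P(1)$, where $\tilde Z=\sum_{j\ge0}2^{-j}w^{*j}*|Z|$. This
process satisfies
\begin{equation}\label{eq:Z}
\E\tilde Z(t)^2\le4,\qquad
\E\sup_{t\le\tau}\tilde Z(t)^2\le16\,\E\sup_{t\le\tau}E(t)^2\le C_0(1+\tau).
\end{equation}

\paragraph{Third step.}
We now bound $\hat H$ uniformly in the step sizes. By Lemma~\ref{lem:avg}, for
$\alpha k\le\sigma'$,
\[
H_k=(1-\varpi)H_{k-1}+\varpi\hat H_{k-1}+\xi_k+\iota_k,\qquad
\iota_k\simeq\varpi\big(\Delta(\widehat{m^2}_{k-1}-1)-\kappa\hat K_{k-1}\big).
\]
Here $\kappa|\hat K_{k-1}|\le\Delta/4$, and $\widehat{m^2}_{k-1}$ is an average
with deterministic weights. By \eqref{eq:Z}, $\sum|\iota_k|$ is bounded, up to
$o_P(1)$, by a variable with mean at most $C_0\Delta\tau$.

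Put $D_k=H_k-\hat H_{k-1}$ and
$\pi_{l,k}=\prod_{j=l}^{k-1}(1-\varpi)(1-\gamma_j)$. Let
$c_l=\sum_{k\ge l}\gamma_k\pi_{l,k}$, which belongs to $[0,1]$. Solving the
recursion gives
\[
D_k=\sum_{l\le k}\pi_{l,k}(\xi_l+\iota_l),\qquad
\hat H_k=H_0+\sum_{l\le k}\gamma_lD_l
=H_0+\sum_{l\le k}c_l(\xi_l+\iota_l)-\pi_{k,k+1}c_{k+1}D_k .
\]
The weights $\pi_{l,k}$ are nondecreasing in $l$. Summation by parts therefore
yields
\[
|\hat K_k|\le|H_0|+\Big|\sum_{l\le k}c_l\xi_l\Big|
+2\max_{j\le k}\Big|\sum_{l\le j}\xi_l\Big|
+2\sum_{l\le k}|\iota_l|+\Delta\big(1+\max_{l\le k}m_l^2\big).
\]
We have $\E H_0^2\le v$, and both martingales have brackets at most
$4v\tau+o_P(1)$. We compare each of the five terms with $v/(20\Delta)$, using the
inequalities of Chebyshev and Doob for the first three and that of Markov for the
last two. This gives
\[
\limsup_n\pr(\sigma\le\sigma_R\wedge\tau)\le C_0\kappa(1+\tau).
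\]
Up to $\sigma'$, the quantities $\bar m$ and $H_k=\hat H_{k-1}+D_k$ are bounded,
apart from $o_P(1)$ terms, by variables that are tight uniformly in $R$. So is
$b_k$, by \eqref{eq:avg} and Gronwall's lemma. Thus
$\limsup_n\pr(\sigma_R\le\sigma\wedge\tau)$ tends to zero as $R\to\infty$. Since
$\sigma_R>\tau$ implies $T_n(r)>\tau$, the proof is complete.
\end{proof}

\section{Convergence from a random start}

In this section we assume (A2) and show that the lower bounds are attained. We
follow the algorithm through three phases, in which $m$ is bounded, then large,
then of order $\sqrt n$. By passing to subsequences, we may assume that $\alpha$
converges to some $\alpha_\infty\in[0,1]$.

\subsection{Initial phase}

When $\alpha_\infty=0$, this phase is described by the diffusion
\begin{equation}\label{eq:sde}
\begin{aligned}
dm&=\big(2\kappa(m^2-1)+U-1\big)\,m\,dt+\sqrt2\,dB_1,& m(0)&\sim\mathcal N(0,1),\\
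dU&=2\kappa\big(2\beta(m^2-1)-U\big)\,dt+4\sqrt{\beta\kappa}\,dB_2,&
U(0)&\sim\mathcal N(0,4\beta\kappa).
\end{aligned}
\end{equation}
The initial values and the standard Brownian motions $B_1,B_2$ are independent.
Let $\mathfrak e_\kappa$ be the explosion time of $m$.

For $\eta>0$, we call the end $t_0$ of an iteration an \emph{$\eta$-take-off time}
if $M_0=|m(t_0)|$ satisfies
\begin{equation}\label{eq:takeoff}
\bar m(t_0)<2M_0,\qquad
1+t_0+|b(t_0)|+\int_{-\alpha}^{t_0}\bar m(s)\,ds<\eta M_0,\qquad
|H(t_0)|<\eta M_0^2 .
\end{equation}

\begin{proposition}\label{prop:start}
For every $\eta>0$,
\[
\lim_{R\to\infty}\liminf_{n\to\infty}
\pr(\text{there is an $\eta$-take-off time }t_0<\sigma_R\wedge R)=1 .
\]
Moreover, $\mathfrak e_\kappa$ is almost surely finite, and the family
$(\kappa\,\mathfrak e_\kappa)_{0<\kappa\le1/2}$ is tight.
\end{proposition}

\begin{proof}
We pass to a limit system, show that it grows faster than any exponential, and
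deduce \eqref{eq:takeoff}.

\paragraph{First step.}
Martingales with uniformly vanishing jumps, whose brackets converge in probability
to a continuous deterministic function, converge in law to the Gaussian martingale
with that bracket \citep[Theorem 7.1.4]{EK}. By Lemma~\ref{lem:avg} and its proof,
this applies jointly to the three martingales of that lemma, indexed by steps. The
initial values converge by the theorems of Donsker and Lindeberg. In the limit
they are independent of the martingales.

If $\alpha_\infty>0$, the limit system consists of \eqref{eq:m}, \eqref{eq:Psi}
and \eqref{eq:avg}, with Gaussian noise and without hats or errors. It is linear
within each iteration, so its solution exists for all times. If
$\alpha_\infty=0$, the operator in \eqref{eq:inv} becomes
$\mathcal LF(t)=F(t)-\int_0^te^{s-t}F(s)\,ds$, and $(m,\lambda H)$ solves
\eqref{eq:sde} in the limit. Every time then counts as the end of an iteration. In
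both cases, one coordinate of the limit of $b$ has independent Gaussian
increments, and the other two are stable Gaussian autoregressions.

By Skorokhod's representation, we may assume that the initial values, the
martingales and the errors converge almost surely. The equations are Lipschitz on
bounded sets. So \eqref{eq:inv} and Gronwall's lemma give uniform convergence of
$(m,b,H)$ on every interval $[0,t]$, $t<R$, on which the limit stays strictly
below the threshold defining $\sigma_R$. The inequalities \eqref{eq:takeoff} are
strict. It therefore suffices to show that the limit system almost surely has an
$\eta$-take-off time. In the rest of the proof we work in that system and write
$\alpha$ for $\alpha_\infty$.

\paragraph{Second step.}
Suppose that $\alpha>0$. Then
\[
H_k=(1-\varpi\kappa)H_{k-1}+\varpi\beta\Delta(m_{k-1}^2-1)+\xi_k .
\]
Let $\underline H$ start from $H_0$ and solve the same recursion without the term
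$m_{k-1}^2$. It is a stable, nondegenerate Gaussian autoregression, and
\begin{equation}\label{eq:Hlow}
0\le H_k-\underline H_k\le2\Delta\alpha\sum_{l<k}m_l^2 .
\end{equation}
The values of $\Psi$ during iteration $k+1$ are known at its beginning. Given the
past, $m_{k+1}$ is thus Gaussian, with variance
$(2-\alpha)\int_0^\alpha e^{2\lambda K_ks}ds$. For $K_k\ge0$ this is at least
$\frac\alpha2e^{\alpha\lambda K_k}$, so that
\[
\pr\big(|m_{k+1}|\le e^{\alpha\lambda K_k/4}\,\big|\,\text{past}\big)
\le2\alpha^{-1/2}e^{-\alpha\lambda K_k/4}.
\]
Let $k$ be the first index with $\underline H_k\ge L+\Delta$, which is almost
surely finite. Use $K\ge\Delta(m^2-1)+\underline H$, induction on $j$ and a union
bound. With probability tending to one as $L\to\infty$, we get for all $j\ge0$
\[
\underline H_{k+j}\ge-2^jL,\qquad K_{k+j}\ge2^jL,\qquad
|m_{k+j+1}|\ge\exp(\alpha\lambda2^jL/4).
\]
Almost surely, then, $\bar m$ is not bounded by any exponential function.

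Suppose now that $\alpha=0$. Define $\underline U=\lambda\underline H\le U$ by
deleting $m^2$ from the second equation in \eqref{eq:sde}. Then \eqref{eq:Hlow}
holds with $2\Delta\int_0^tm^2$ on the right. Let $\psi$ solve
\[
\psi''(m)+2\kappa m^3\psi'(m)=1,\qquad\psi(0)=\psi'(0)=0 .
\]
We have $\psi'(m)=e^{-\kappa m^4/2}\int_0^me^{\kappa s^4/2}ds$. Hence
$m\psi'(m)\ge0$ and, by scaling, $0\le\psi\le C_0\kappa^{-1/2}$. While
$\underline U\ge3$, the drift of $\psi(m)$ is at least $1$. From any stopping
time, the expected time until either $m$ explodes or $\underline U<3$ is therefore
at most $C_0\kappa^{-1/2}\le C_0/\kappa$.

In the time scale $s=\kappa t$, we have
$d\underline U=-2(2\beta+\underline U)\,ds+4\sqrt\beta\,dB$. This process reaches
every level $L$. For fixed $S$, it then stays above $3$ for a duration $S$ with
probability tending to one as $L\to\infty$. The probability that this happens and
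$m$ has still not exploded is at most $C_0/S$. Letting $L\to\infty$ and then
$S\to\infty$ shows that $\mathfrak e_\kappa<\infty$. These estimates are uniform
in $\beta\in[1/2,1]$, which gives the tightness claim.

\paragraph{Third step.}
Choose a finite random $A'\ge1$ such that $\bar m(0)$, $|E(t)|$, $|b(t)|$ and
$|\underline H(t)|$ are less than $A'(1+t)$ for all $t\geq0$. Let $\Lambda$ be
large.

If $\alpha=0$, let $t_0$ be the first time at which
$|m(t)|=A'\Lambda e^{\Lambda t}$. Then $\bar m(t_0)=M_0$, and both
$\int_0^{t_0}\bar m$ and $A'(1+t_0)$ are at most $M_0/\Lambda$. By
\eqref{eq:Hlow}, $|H(t_0)|\le CM_0^2/\Lambda$. So \eqref{eq:takeoff} holds.

If $\alpha>0$, let $k\geq1$ be the first index with
$M:=\bar m(\alpha k)\ge A'\Lambda^k$, and let $t_0=\alpha k$. Then
$\bar m(\alpha l)\le M\Lambda^{l-k}$ for $l<k$, and $A'(1+k)\le2M/\Lambda$. With
$\mu=\lambda K_{k-1}$, Equations \eqref{eq:m} and \eqref{eq:Psi} give, on
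$[t_0-\alpha,t_0]$,
\[
m(t)=F(t)+\mu\int_{t_0-\alpha}^tm(s)\,ds
=F(t)+\mu\int_{t_0-\alpha}^te^{\mu(t-s)}F(s)\,ds,
\]
for a function $F$ with $|F|\le9M/\Lambda$. It follows that
$M\le9\max(2,e^\mu)M/\Lambda$, whence $\mu\ge\log(\Lambda/9)$. Subtracting the
same formula at $t_0$, multiplied by $e^{-\mu(t_0-t)}$, gives
\[
|m(t)|\le e^{-\mu(t_0-t)}M_0+18M/\Lambda .
\]
Hence $M_0\ge(1-18/\Lambda)M$ and
$\int_{-\alpha}^{t_0}\bar m\le M_0/\mu+20M/\Lambda$. Again \eqref{eq:Hlow} gives
$|H_k|\le CM^2/\Lambda$. So \eqref{eq:takeoff} holds for large $\Lambda$.
\end{proof}

\subsection{Growth phase}

After take-off, the argument is deterministic on $\Omega_A$. For a small
$\eps>0$, put $t_*=T_n(\eps)$.

\begin{proposition}\label{prop:growth}
Let $\eps$ be small enough, depending on $(\rho,\Delta)$. Let $\eta$ be small
enough, depending on $(\rho,\Delta,A)$, and fix $R$. Suppose that $\Omega_A$ holds
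and that $t_0<\sigma_R\wedge R$ is an $\eta$-take-off time with
$N(t_0)\le n^{2/3}$. Then, for large $n$,
\[
t_*\le t_0+\alpha\log^*n+C\big(\alpha\log(2/\alpha)+\eta+\eps\big),\qquad
N(t_*)\le C\eps n .
\]
Moreover, \eqref{eq:hyp} holds at the step following $t_*$, with
$c\log n\le K_k\le5\eps^2n$.
\end{proposition}

\begin{proof}
Replacing $x$ by $-x$ if necessary, assume that $m(t_0)=M_0$. Note that
$M_0>1/\eta$. \emph{Stage} $j\geq0$ has \emph{level} $M=2^jM_0$. It runs from the
first time $t\ge t_0$ with $m\ge M$ to the first such time with $m\ge2M$. We stop
at $t_*$, so that $M\le\eps\sqrt n$. We shall use that $j+1\le2^j\le\eta M$.

Each stage has at most two \emph{pieces}. Its \emph{head} consists of the steps
that use a parameter computed before the stage began, and its \emph{tail} of the
other steps. A head lasts at most $\alpha$ epochs, and stage $0$ has none. For a
given piece, let $M'\le M$ be the level of the stage in which its parameters were
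computed. Thus $M'=M$ for a tail. Put
\[
\omega=\min(1,M'^2M/\sqrt n),\qquad
\ell=\big\lceil C_1M\sqrt n/(\alpha\omega)\big\rceil .
\]
We prove the following assertions by induction on the steps.
\begin{enumerate}
\item[(I1)] In a stage of level $M$, we have $m\ge M/2$ and $\bar m\le3M$.
\item[(I2)] Each piece has fewer than $\ell$ steps. Its duration is therefore at
most $2C_1\max(M'^{-2},M/\sqrt n)$.
\item[(I3)] $N\le n^{2/3}+C_2M\sqrt n$.
\item[(I4)] If an iteration ends at level $M$, then
$\Delta M^2/5\le K\le5M^2$ and $1+|y_0|+|b|\le c_0K$.
\end{enumerate}
The constants are chosen in the order $C_1$, $C_2$, $\eps$, $\eta$. In the first
three steps, $c$ and $C$ do not depend on them. The assertions hold at $t_0$ by
\eqref{eq:takeoff}. Assume that they hold before a given step, and let $I$ be the
part of the current piece up to and including that step. Then $|I|\le\ell$.

\paragraph{First step.}
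We bound the noise and the memory term. Each piece so far has lasted at most
$\delta=2C_1\max(\eta^2,\eps)\le1$. By \eqref{eq:takeoff},
\[
1+t\le\eta M_0+2(j+1)\le3\eta M,\qquad
\int_{-\alpha}^t\bar m\le(\eta+12\delta)M .
\]
By \eqref{eq:Psi} and Lemma~\ref{lem:good}(ii), throughout the stage up to the
given step,
\begin{equation}\label{eq:small}
|E|+|\Psi|\le A(1+t)+|\Psi|\le M/50 .
\end{equation}

\paragraph{Second step.}
We prove (I1)--(I3). By (I3) and Lemma~\ref{lem:good}(iii), $|\1^\top z|\le c_0n$
has held so far. Together with (I1) and (I4), this gives \eqref{eq:hyp}. Put
$d_u=(\Gamma_u/M)^2\1\{\Gamma_u>cM\}$. When $x_ih_u>0$, we have
$x_i\phi_u=(1-e^{-2x_ih_u})\1\{z_i=x_i\}$. So Lemma~\ref{lem:field}(ii) yields
\begin{equation}\label{eq:phi}
x_i\phi_u\ge c\,\omega\1\{z_i=x_i\}-C\omega d_u,\qquad
|\phi_u|\le C\omega(1+d_u),\qquad u\in I .
\end{equation}
By Lemma~\ref{lem:good}(iii), the $d_u$ of any one iteration add up to at most
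$\delta'n/M^2$, where $\delta'=C(\eta^2+C_2\eps)$. The set $I$ meets at most
$\ell/n+2$ iterations, and $\omega\sqrt n\le M^3$. Hence
\[
\frac{C\alpha\omega}{\sqrt n}\sum_Id_u
\le C\delta'\Big(\frac{2C_1}M+2M\Big)\le\frac M{100}.
\]
So $\Phi$ falls by at most $M/100$ from the start of each piece. With
\eqref{eq:m} and \eqref{eq:small}, we get $m\ge M-2M/100-2M/50>M/2$. The upper
bound in (I1) holds by the definition of a stage.

By \eqref{eq:phi}, $V$ increases by at most $CC_1M$ in a piece. Summing over the
stages and using Lemma~\ref{lem:good}(ii) proves (I3), with $C_2=CC_1$.

Suppose that $|I|=\ell$. The increment of $\Psi$ over $I$ is
$\alpha n^{-1/2}\sum_Ix_iz_i$. By \eqref{eq:small}, the number of steps in $I$
with $z_i=x_i$ is at least $\ell/2-M\sqrt n/(50\alpha)\ge\ell/4$. By
\eqref{eq:phi}, $\Phi$ then increases over $I$ by at least $cC_1M/4-M/100$. We fix
$C_1$ so that this exceeds $4M$, which contradicts (I1) and \eqref{eq:small}. This
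proves (I2).

\paragraph{Third step.}
We prove (I4) for an iteration that ends at level $M$. If an iteration $l$ after
$t_0$ began at level $M'$, Lemma~\ref{lem:field}(ii) gives
$(\sum_{\mathcal U_l}\phi_u^2)^{1/2}\le C\min(\sqrt n,M'^2M)$. View the last term
of \eqref{eq:crude} as an integral over time. By (I2), each piece contributes at
most
\[
CC_1\max(M'^{-2},M/\sqrt n)\,\min(\sqrt n,M'^2M)=CC_1M .
\]
There have been at most $2(j+1)\le2\eta M$ pieces. Therefore
$1+|y_0|+|b|+|H|\le C(A+C_1)\eta M^2$. Since $K=\Delta(m^2-1)+H$ and $\Delta<1/2$,
assertion (I4) follows. The induction is complete.

\paragraph{Fourth step.}
We add up the durations. By (I2), all tails together last at most
$C(\eta^2+\eps)$. The heads of the stages with $M\le6C_1/\alpha$ last at most
$C\alpha\log(2/\alpha)$ in total. After at most $\alpha$ further epochs, an
iteration begins at a level $M'\ge6C_1/\alpha$.

Within such an iteration, a stage of level at most $n^{1/6}$ takes at most
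$2C_1/M'^2$ epochs. Unless the level passes $n^{1/6}$, at least
$\alpha M'^2/(2C_1)-1\ge2M'$ stages are completed. The next iteration then begins
at a level at least $e^{M'}$. After at most $\log^*n$ such iterations, we thus
have $M'\ge n^{1/6}$. Each remaining head lasts at most
$2C_1(n^{-1/3}+M/\sqrt n)$, and their total duration is at most $C\eps$. This
proves the bound on $t_*$.

The other claims follow from (I1), (I3) and (I4), except for $K_k\ge c\log n$. Let
$M'$ be the level at the beginning of the iteration containing $t_*$. Then
$\Phi\le4M'$ at that moment. During the iteration, $m\le2\Phi$ by
\eqref{eq:small}, and each step increases $\Phi$ by at most
$CM'^2(m+\Gamma_u)/n$. Gronwall's lemma gives $\eps\sqrt n\le CM'^2e^{CM'^2}$.
Hence $M'^2\ge c\log n$, and (I4) concludes the proof.
\end{proof}

\subsection{Recovery times and speed-up}

\begin{theorem}\label{thm:upper}
Assume (M1), (M2), (A1) and (A2). For every fixed $r\in(0,1)$,
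\[
T_n(r)=\alpha\log^*n+O_P(1).
\]
The time of exact recovery satisfies
\[
T_n(1)=\frac{\alpha\log n}{|\log(1-\alpha/2)|}+\alpha\log^*n+O_P(1).
\]
\end{theorem}

\begin{proof}
Fix a small $\eps<r$. Theorem~\ref{thm:lower}(a), Lemma~\ref{lem:avg} and
Propositions~\ref{prop:start} and~\ref{prop:growth} give
$t_*=\alpha\log^*n+O_P(1)$. They also show that the following holds with
probability tending to one: Lemma~\ref{lem:good}(i) is satisfied, all interval
sums of $z$ at time $t_*$ are at most $C\eps n$, and the last assertion of
Proposition~\ref{prop:growth} is true. We condition on such a past at the stopping
time $t_*$, and assume without loss of generality that $m(t_*)>0$.

\paragraph{First step.}
Let $\tilde z$ be the chain that equals $z$ at time $t_*$, receives the same
proposals, and accepts exactly the correct ones. Its statistic $\tilde m$ is
nondecreasing. Its coordinates are independent, and a wrong label is corrected
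with probability $1/2$ at each selection. Thus
\[
\E\tilde z_i=x_i+(1-\alpha/2)^{k_i}\big(z_i(t_*)-x_i\big),
\]
where $k_i$ is the number of visits to $i$ since $t_*$. This number is constant on
each of at most three intervals of nodes. Fix $\tau$. By (M1), Hoeffding's
inequality and a union bound, we have $|\1^\top\tilde z|\le C\eps n$ on
$[t_*,t_*+\tau]$, with probability tending to one.

As long as $z$ and $\tilde z$ differ in at most $\eps n/4$ coordinates, we have
$\tilde m/2\le m\le3\tilde m/2$ and $|\1^\top z|\le C\eps n\le c_0n$. Every newly
computed parameter has $K=\Delta m^2+O(\sqrt n)$ and $|y_0|+|b|=O(\sqrt n)$. So
\eqref{eq:hyp} continues to hold. Lemma~\ref{lem:field}(ii) gives
$x_ih_u\ge c\eps\log n$, except when $\Gamma_u>c\eps\sqrt n$. This exception
concerns at most $C/\eps^2$ steps per iteration. The expected number of
differences created under these conditions is at most
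$(\tau+2)(n^{1-c\eps}+C/\eps^2)=o(n)$.

Hence the two chains differ in $o_P(n)$ coordinates on $[t_*,t_*+\tau]$. Uniformly
for $0\le s\le\tau$, we obtain
\begin{equation}\label{eq:final}
1-\frac{m(t_*+s)}{\sqrt n}
=(1-\eps)(1-\alpha/2)^{s/\alpha+\vartheta}+o_P(1)
\qquad\text{for some }|\vartheta|\le1 .
\end{equation}
Since $e^{-1}\le(1-\alpha/2)^{1/\alpha}\le e^{-1/2}$, the first claim follows.

\paragraph{Second step.}
Let $\delta_0>0$ be small. By \eqref{eq:final}, there is an iteration ending at a
time $t_*+O(1)$ after which the number of wrong labels is of order $n$ and at most
$\delta_0n$, with probability tending to one. As long as this number is at most
$\delta_0n$, condition \eqref{eq:hyp} holds with $K_k\ge cn$. Moreover,
Lemma~\ref{lem:good}(i) gives $\Gamma_u\le cm$ at every step. So $x_ih_u\ge cn$.
With probability tending to one, for the next $n^2$ iterations, every correct
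proposal is accepted and no correct label is lost.

The remaining number of iterations is then, up to one, the maximum of order $n$
independent geometric variables with parameter $\alpha/2$. This maximum is
$(\log n+O_P(1))/|\log(1-\alpha/2)|$. Multiplying by $\alpha$ gives the second
claim.
\end{proof}

\begin{corollary}\label{cor}
Assume (M1), (M2) and (A1). Let $\mathsf S_n(r)$ be the value of $T_n(r)$ for the
batch algorithm with unit step sizes, divided by its value for the given
proportion and step sizes.
\begin{enumerate}
\item[(a)] For $r<1$, we have $\mathsf S_n(r)\le(1/r+o_P(1))\log^*n$.
\item[(b)] Assume (A2) and $r<1$. If $\alpha$ is fixed, then
$\mathsf S_n(r)\to1/\alpha$ in probability. If $\alpha\log^*n$ is bounded, then
$\log^*n/\mathsf S_n(r)=O_P(1)$.
\item[(c)] Assume (A2) and fix $\alpha<1$. Then $\mathsf S_n(1)$ converges in
probability to $|\log(1-\alpha/2)|/(\alpha\log2)$, which is less than $1$.
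\end{enumerate}
\end{corollary}

\begin{proof}
A step flips a label with probability at most $\alpha/2$. So at most
$nt/2+o_P(n)$ flips occur by time $t$, and $T_n(r)\ge r-o_P(1)$. All claims now
follow from Theorem~\ref{thm:upper}. The last inequality holds because
$\alpha\mapsto|\log(1-\alpha/2)|$ is strictly convex and vanishes at $0$.
\end{proof}

\subsection{Limit distribution}

For vanishing mini-batch proportions, the term $O_P(1)$ in the first part of
Theorem~\ref{thm:upper} can be identified.

\begin{theorem}\label{thm:limit}
Assume (M1), (M2), (A1), (A2) and $\alpha\to0$. For every fixed $r\in(0,1)$,
\[
T_n(r)-\alpha\log^*n\ \longrightarrow\ \mathfrak e_\kappa+2\log\frac1{1-r}
\qquad\text{in distribution},
\]
where $\mathfrak e_\kappa$ is the explosion time of the diffusion \eqref{eq:sde}.
\end{theorem}

\begin{proof}
We use the representation from the proof of Proposition~\ref{prop:start}. Outside
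an event whose probability is small for large $R$, the algorithm has
$\eta$-take-off times $t_0<\sigma_R\wedge R$ that converge to an $\eta$-take-off
time of the diffusion. The latter lies between $\mathfrak e_\kappa$ and the first
time at which $|m|\geq1/\eta$. So it tends to $\mathfrak e_\kappa$ as $\eta\to0$.

On $\Omega_A$, apply \eqref{eq:tower} at $k=t_0/\alpha$, where
$X_k\le A(1+R)+3R$. Together with Proposition~\ref{prop:growth}, this gives
\[
-o(1)\le t_*-t_0-\alpha\log^*n\le C(\eta+\eps)+o(1).
\]
By \eqref{eq:final}, $T_n(r)-t_*$ converges in probability to
$2\log((1-\eps)/(1-r))$. We conclude by letting $R\to\infty$, then $\eta\to0$, and
finally $\eps\to0$ and $A\to\infty$.
\end{proof}

The variables $\kappa\,\mathfrak e_\kappa$ are tight as $\kappa\to0$, by
Proposition~\ref{prop:start}. So if $\alpha\log^*n\to0$, the limiting number of
epochs is $O_P(1/\kappa)$. The order $1/\kappa$ in Theorem~\ref{thm:lower}(b) is
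therefore optimal.

\section{Conclusion}

In the dense symmetric two-block model, the running time of randomly started
mini-batch MCMC-SAEM with unit step sizes has three components. The algorithm
first waits for a favorable fluctuation. This takes a number of epochs at least of
order $\rho(1-\rho)/\Delta^2$, whatever the proportion and the deterministic step
sizes. It then amplifies the fluctuation in about $\log^*n$ iterations, and this
is the part that mini-batches make cheap. Finally it corrects the remaining
labels, at a rate per epoch that is best for the batch algorithm.

These results confirm the acceleration observed by \citet{KMR} and show how far it
can go in this model. As a function of $n$, a proportion of order $1/\log^*n$
already achieves the best order of magnitude. Since $\log^*n\le4$ for every graph
that can be stored, the gain should not be expected to grow noticeably with the
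size of the network.

The statements are asymptotic, and the upper bounds are proved only for unit step
sizes, that is, for a sufficiently long burn-in. We have not treated sparse
graphs, more than two blocks, or informative initial values. Nor have we treated
blocks with different expected degrees, as in the simulation of \citet{KMR}, where
the degrees alone reveal the labels of a large graph.

\begin{thebibliography}{99}

\bibitem[Carson and Impagliazzo(2001)]{CI}
Carson T, Impagliazzo R (2001) Hill-climbing finds random planted bisections.
Proceedings of the 12th ACM-SIAM Symposium on Discrete Algorithms.

\bibitem[Condon and Karp(2001)]{CK}
Condon A, Karp RM (2001) Algorithms for graph partitioning on the planted
partition model. Random Structures \& Algorithms 18:116--140.

\bibitem[Delyon et~al.(1999)]{DLM}
Delyon B, Lavielle M, Moulines E (1999) Convergence of a stochastic approximation
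version of the EM algorithm. Annals of Statistics 27:94--128.

\bibitem[Ethier and Kurtz(1986)]{EK}
Ethier SN, Kurtz TG (1986) Markov Processes: Characterization and Convergence.
Wiley.

\bibitem[Fort et~al.(2020)]{FMW}
Fort G, Moulines E, Wai HT (2020) A stochastic path-integrated differential
estimator expectation maximization algorithm. arXiv:2012.01929.

\bibitem[Jerrum and Sorkin(1998)]{JS}
Jerrum M, Sorkin GB (1998) The Metropolis algorithm for graph bisection. Discrete
Applied Mathematics 82:155--175.

\bibitem[Karimi et~al.(2019)]{KWML}
Karimi B, Wai HT, Moulines E, Lavielle M (2019) On the global convergence of
(fast) incremental expectation maximization methods. arXiv:1910.12521.

\bibitem[Kuhn and Lavielle(2004)]{KL}
Kuhn E, Lavielle M (2004) Coupling a stochastic approximation version of EM with
an MCMC procedure. ESAIM: Probability and Statistics 8:115--131.

\bibitem[Kuhn et~al.(2020)]{KMR}
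Kuhn E, Matias C, Rebafka T (2020) Properties of the stochastic approximation EM
algorithm with mini-batch sampling. Statistics and Computing 30.
arXiv:1907.09164.

\bibitem[Liu et~al.(2024)]{LMRRW}
Liu K, Mohanty S, Raghavendra P, Rajaraman A, Wu DX (2024) Locally stationary
distributions: a framework for analyzing slow-mixing Markov chains.
arXiv:2405.20849.

\bibitem[Liu et~al.(2026)]{LWY}
Liu B, Wang J, Yue MC (2026) Optimal community recovery by spectrally initialized
variational EM in general stochastic block models. arXiv:2610.04376.

\bibitem[Neal and Hinton(1999)]{NH}
Neal RM, Hinton GE (1999) A view of the EM algorithm that justifies incremental,
sparse, and other variants. In: Learning in Graphical Models. MIT Press.

\bibitem[Sarkar et~al.(2019)]{SWM}
Sarkar P, Wang YXR, Mukherjee SS (2019) When random initializations help: a study
of variational inference for community detection. arXiv:1905.06661.

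\bibitem[Vershynin(2018)]{Ver}
Vershynin R (2018) High-Dimensional Probability. Cambridge University Press.

\bibitem[Zhang and Zhou(2020)]{ZZ}
Zhang AY, Zhou HH (2020) Theoretical and computational guarantees of mean field
variational inference for community detection. Annals of Statistics
48:2575--2598.

\bibitem[Zhuo and Gao(2018)]{ZG}
Zhuo B, Gao C (2018) Mixing time of Metropolis-Hastings for Bayesian community
detection. arXiv:1811.02612.

\end{thebibliography}

\end{document}
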